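# Bounding the Worst-Case Conflict of Pairs and Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

Delemazure, Janeczko, Kaczmarczyk, and Szufa (2024) showed that every election with $m$ candidates has two candidates at average rank distance at least $(m+1)/3$. We study how far this bound extends to committees, to conflict scores, and to small electorates. We evaluate a size-$k$ committee by its worst pair and put $\tau=(\lceil m/(k-1)\rceil+1)/3$. For average rank distance, the best possible guarantee is exactly $\tau$. If every candidate is preferred to every other by at least a $\lambda/2$ fraction of the voters, then the best possible guarantee for the normalized MaxSwap score lies between $\frac34\lambda\tau$ and $\lambda\tau$. The upper value is exact when $k=2$ or $\lambda=1$, and the lower value is attained for infinitely many $m$ and $k$. Under the same assumption, we determine the guarantees of MaxSum, MaxNash, and each MaxPolar rule up to constant factors. Finally, with $n$ voters, the constant $1/3$ for rank distance becomes $1/3+\Theta(1/n)$.

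## 1 Introduction

An organizer who picks the participants of a debate from ranked ballots may want the audience to disagree about any two of them. A voting rule can find the best such panel, but even the best panel may be dull. We ask how much conflict the organizer can count on before seeing the ballots.

Delemazure et al. (2024) introduced *conflictual rules* for selecting two candidates. They distinguish two ingredients of conflict. The *partitioning ratio* $\alpha$ measures how evenly a pair splits the voters. The *discrepancy* $\beta$ measures how far apart the voters rank its members. The rules MaxSum, MaxNash, MaxSwap, and MaxPolar weigh these ingredients in different ways. The same authors prove that some pair always has $\beta\ge\frac{m+1}{3(m-1)}>\frac13$, and that this is tight when all rankings are equally frequent.

That bound raises three questions. First, it says nothing about the scores of the rules, since a distant pair may be ordered unanimously. Second, it concerns only pairs. For larger committees, Delemazure et al. suggest maximizing the smallest pairwise score, and they leave the analysis open. Third, the tight example has $m!$ voters, so a small jury might always produce more discrepancy.

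The first question needs an assumption, because all conflict scores vanish when the votes are identical. We assume that every pair has partitioning ratio at least $\lambda$, and we assume nothing about distances. The minority on a given pair could then rank its two members next to each other, which would make the MaxSwap score tiny. We show that this cannot happen for too many pairs. For committees, the main obstacle is that the MaxSwap score violates the triangle inequality.

Related work measures the polarization of a whole profile (Faliszewski et al., 2023) or the divisiveness of one candidate (Colley et al., 2023). Ouaguenouni et al. (2026) express the conflict scores through rank distances, pairwise majorities, and Borda scores, and study how to elicit them. Our objective is a case of max-min dispersion, which has been studied for metrics (Ravi et al., 1994) and for asymmetric distances (Kumpulainen et al., 2024). Those papers approximate the optimum, whereas we bound the optimum itself. Profiles in which all pairs are equally distant appear in experimental design as spatially balanced Latin squares and rectangles (Le Bras et al., 2012; Díaz et al., 2017). We know of no earlier worst-case bounds for conflictual committees.

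| Rule | Lower bound | Upper bound | Exact value for $\lambda=1$ |
|---|---|---|---|
| MaxSwap | $\frac34\lambda\tau$ | $\lambda\tau$ | $\tau$ |
| MaxSum | $\lambda\tau$ | $(4-3\lambda)\lambda\tau$ | $\tau$ |
| MaxNash | $\frac1{16}\lambda\tau^2$ | $(6-5\lambda)\lambda\tau^2$ | $\tau^2$ |
| $p$-MaxPolar | $\lambda\tau^p$ | $(3-2\lambda)^p\lambda\tau^p$ | $\tau^p$ |

*Table 1: The worst-case score of the best size-$k$ committee when all pairs have partitioning ratio at least $\lambda$. Here $\tau=(\lceil m/(k-1)\rceil+1)/3$.*

**Our Contributions.** We prove the bounds in Table 1. In Section 3, we find the exact MaxSwap guarantee for pairs. We also find the exact discrepancy guarantee for all $m$ and $k$, which needs no assumption on the election.

Section 4 contains our main result, the MaxSwap lower bound for committees, and shows that its factor $3/4$ cannot be raised in general. The exact results suggest that $\lambda\tau$ should at least be the right value as $m\to\infty$. We refute this for some fixed $k$ and $\lambda$.

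In Section 5, we show that every election with $n$ voters has a pair with $\beta\ge\frac13+\frac1{5n}$. We extend this to committees and show that the order $1/n$ is optimal.

## 2 Preliminaries

An election consists of $m$ candidates and $n$ voters, each of whom ranks all candidates. We write $\#X$ for the size of a set $X$, $v(a)$ for the position of $a$ in vote $v$, and $v(ab)=v(b)-v(a)$. Let $\mathbb E$ denote the average over the voters, and let $x^+=\max(x,0)$. We denote by $w(a,b)$ the fraction of voters who prefer $a$ to $b$, and we put
$$e(a,b)=\mathbb E\big[v(ab)^+\big],\qquad d(a,b)=e(a,b)+e(b,a)=\mathbb E\,|v(ab)|.$$

The partitioning ratio is $\alpha(a,b)=2\min(w(a,b),w(b,a))$, and the discrepancy is $\beta(a,b)=d(a,b)/(m-1)$. Up to factors that do not depend on the pair, the conflictual rules maximize the following scores, where $p>0$:
$$
\begin{aligned}
\mathrm{swap}(a,b)&=2\min(e(a,b),e(b,a)), &
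\mathrm{sum}(a,b)&=2w(b,a)e(a,b)+2w(a,b)e(b,a),\\
\mathrm{nash}(a,b)&=4e(a,b)e(b,a), &
\mathrm{polar}_p(a,b)&=\alpha(a,b)\,d(a,b)^p.
\end{aligned}
$$
Directly from the definitions, every pair satisfies
$$d\ge1,\qquad \mathrm{swap}\ge\alpha,\qquad \mathrm{sum}\ge\alpha d,\qquad \mathrm{nash}\ge\mathrm{swap}\cdot d. \tag{1}$$

The score of a committee is the smallest score of a pair of its members. Throughout, $2\le k\le m$, the number $\lambda\in(0,1]$ is rational, and
$$t=\left\lceil\frac m{k-1}\right\rceil,\qquad \tau=\frac{t+1}3.$$
Note that $t\ge2$ and $m\ge(k-1)(t-1)+1$.

**Definition 1 (Contested Election).** An election is *$\lambda$-contested* if $\alpha(a,b)\ge\lambda$ for all distinct $a$ and $b$.

**Definition 2 (Guarantee).** For a score $S$, the *guarantee* $\Gamma_S(m,k,\lambda)$ is the infimum, over all $\lambda$-contested elections with $m$ candidates, of the highest $S$-score of a size-$k$ committee.

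Deleting candidates preserves $w$ and does not increase $e$. Hence, our lower bounds also apply to any $m$ candidates with pairwise partitioning ratios at least $\lambda$ inside a larger election.

The function $d$ is a metric. Since $\sum_{1\le i<j\le u}(j-i)=\binom u2\frac{u+1}3$, the mean of $d$ over the pairs of any $u$ candidates is at least $(u+1)/3$. This is the argument of Delemazure et al.

The *Borda order* lists the candidates by nondecreasing average position, with ties broken arbitrarily. As $e(a,b)-e(b,a)=\mathbb E\,v(b)-\mathbb E\,v(a)$, we have
$$\mathrm{swap}(a,b)=2e(b,a)\quad\text{whenever $a$ precedes $b$ in the Borda order.} \tag{2}$$
In a $1$-contested election, all average positions are equal. Thus $e(a,b)=e(b,a)$, and
$$\mathrm{swap}=\mathrm{sum}=d,\qquad \mathrm{nash}=d^2,\qquad \mathrm{polar}_p=d^p. \tag{3}$$

**Remark 1.** For $k\ge3$, a large *average* partitioning ratio guarantees nothing. Take $k-1$ equal blocks of candidates, each with a fixed internal order. Let half of the voters rank the blocks in one order and half in the opposite order. All pairs from different blocks have $\alpha=1$, yet every size-$k$ committee has all four scores equal to zero.

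## 3 Exact Guarantees

We first describe the elections behind the upper bounds in Table 1. We then give two settings in which they are the worst case.

### 3.1 Stratified Elections

The following example is a variant of the stratification profile of Boehmer et al. (2021).

**Example 1.** Fix a reference ranking and cut it into $k-1$ consecutive blocks, each of size at most $t$. The voters form three groups:

- A $1-\lambda$ fraction report the reference ranking.
- A $\lambda/2$ fraction report, equally often, all rankings obtained by permuting candidates within blocks.
- A $\lambda/2$ fraction report the reversals of the votes of the second group.

**Proposition 1.** *The upper bounds in Table 1 hold.*

*Proof.* If $a$ precedes $b$ in the reference ranking, then $w(b,a)=\lambda/2$. So the election of Example 1 is $\lambda$-contested.

Every size-$k$ committee has two members in one block, say $a$ before $b$. Let $u\le t$ be the size of this block, and let $j<3\tau$ be their distance in the reference ranking. Then
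$$e(b,a)=\frac{\lambda(u+1)}6\le\frac{\lambda\tau}2,\qquad e(a,b)=e(b,a)+(1-\lambda)j.$$
This gives $\mathrm{swap}(a,b)\le\lambda\tau$ and $\mathrm{nash}(a,b)\le(6-5\lambda)\lambda\tau^2$. It also gives $d(a,b)\le(3-2\lambda)\tau$, and hence the bound for $\mathrm{polar}_p$. Finally,
$$\mathrm{sum}(a,b)=2e(b,a)+\lambda(1-\lambda)j\le(4-3\lambda)\lambda\tau. \qquad\blacksquare$$

### 3.2 Conflict of Pairs

For pairs, the constant $1/3$ carries over from discrepancy to MaxSwap.

**Theorem 1.** *For all $m$ and $\lambda$, we have $\Gamma_{\mathrm{swap}}(m,2,\lambda)=\lambda(m+1)/3$.*

*Proof.* Let $c_1,\dots,c_m$ be the Borda order of a $\lambda$-contested election. For every vote $v$,
$$\sum_{i<j}v(c_jc_i)^+=\sum_{i<j:\ c_j\succ_v c_i}(j-i). \tag{4}$$
This identity is classical in rank correlation (see Durbin and Stuart, 1951), and we recall why it holds.

Subtract the number of inverted pairs from both sides. The left side then counts the triples whose outermost pair in $v$ is inverted. The right side counts the triples whose outermost pair in the Borda order is inverted. A triple with Borda order $a,b,c$ is counted on either side exactly when $v$ orders it as $bca$, $cab$, or $cba$.

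Averaging (4) over the voters and using (2), we obtain
$$\sum_{i<j}\mathrm{swap}(c_i,c_j)=2\sum_{i<j}w(c_j,c_i)(j-i)\ge\lambda\binom m2\frac{m+1}3.$$
So some pair scores at least $\lambda(m+1)/3$. Proposition 1 gives the matching upper bound. ∎

### 3.3 Discrepancy of Committees

Averaging does not control the worst pair of a committee. Instead, we grow a ball around a candidate until we meet a thin layer, and we cut there. This is in the spirit of region growing (Leighton and Rao, 1999).

**Lemma 1.** *Fix an election, an integer $s\ge1$, and a number $r>0$. Suppose that, for every $q\ge1$, every set $T$ of $qs+1$ candidates has a member $a$ with the following property: for some $j\in\{1,\dots,q\}$, the $(js)$-th closest other member of $T$ is at distance at least $jr$ from $a$. Then every set of $qs+1$ candidates contains $q+1$ candidates at pairwise distance at least $r$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. List $T$ as $a_0=a,a_1,\dots,a_{qs}$ so that $\delta_i=d(a,a_i)$ is nondecreasing. As $\delta_{js}\ge jr$, some $i\in\{1,\dots,j\}$ satisfies $\delta_{is}-\delta_{(i-1)s}\ge r$.

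By the triangle inequality, every member of $\{a_0,\dots,a_{(i-1)s}\}$ is at distance at least $r$ from every member of $\{a_{is},\dots,a_{qs}\}$. By induction, these two sets contain $i$ and $q-i+1$ suitable candidates, respectively. We take their union. ∎

**Theorem 2.** *Every election has a size-$k$ committee in which all pairs satisfy $d(a,b)\ge\tau$, and one can be found in polynomial time. For all $m$ and $k$, the value $\tau$ is the best possible.*

*Proof.* Put $s=t-1$, so that $\tau=(s+2)/3$. If $s=1$, every committee works. For $s\ge2$, we verify the hypothesis of Lemma 1 with $r=\tau$.

In a set $T$ of $qs+1$ candidates, some member $a$ has mean distance at least $(qs+2)/3$ to the others. Suppose that its $(js)$-th closest member is at distance less than $j\tau$ for every $j$. Then this mean is less than
$$\frac{(q+1)\tau}2=\frac{qs+2}3-\frac{(q-1)(s-2)}6\le\frac{qs+2}3,$$
a contradiction. So Lemma 1, applied with $q=k-1$, gives the committee.

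The proof of Lemma 1 recurses on disjoint sets, so it runs in polynomial time. Example 1 with $\lambda=1$ shows that $\tau$ is optimal. ∎

Thus, for many candidates, the discrepancy bound $1/3$ becomes $1/(3(k-1))$. Combining Theorem 2 with (1), (3), and Proposition 1 settles several entries of Table 1.

**Corollary 1.** *We have $\Gamma_{\mathrm{sum}}(m,k,\lambda)\ge\lambda\tau$ and $\Gamma_{\mathrm{polar}_p}(m,k,\lambda)\ge\lambda\tau^p$. For $\lambda=1$, the guarantees for* swap, sum, nash, *and* $\mathrm{polar}_p$ *are exactly $\tau$, $\tau$, $\tau^2$, and $\tau^p$, respectively.*

## 4 Conflict of Committees

When $\lambda<1$, the distance between two candidates may come almost entirely from the majority. Theorem 2 then does not control MaxSwap, which looks only at the weaker side.

### 4.1 A Lower Bound

A single candidate may belong to many pairs with a low score. The next lemma shows that it cannot have many such partners on *both* sides of the Borda order.

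**Lemma 2.** *In a $\lambda$-contested election, let $X$ be a set of candidates preceding $z$ in the Borda order, and let $Y$ be a set of candidates following $z$. Then*
$$\sum_{c\in X\cup Y}\mathrm{swap}(z,c)\ge\lambda\,(\#X+1)\,\#Y.$$

*Proof.* Fix a vote $v$. Let $X'=\{x\in X: z\succ_v x\}$ and $Y'=\{y\in Y:y\succ_v z\}$, and let $i=\#X'$ and $j=\#Y'$. Below, $(x,y)$ ranges over $X\times Y$.

For $x\in X'$, the number $v(zx)$ counts $x$ and the candidates between $z$ and $x$. Counting only members of $X'$ and of $Y$, we get
$$\sum_{x\in X}v(zx)^+\ge\frac{i(i+1)}2+\#\{(x,y):z\succ_v y\succ_v x\}.$$
Symmetrically,
$$\sum_{y\in Y}v(yz)^+\ge\frac{j(j+1)}2+\#\{(x,y):y\succ_v x\succ_v z\}.$$
The remaining pairs with $y\succ_v x$ are the $ij$ pairs with $y\succ_v z\succ_v x$. As $i$ and $j$ are integers,
$$\frac{i(i+1)}2+\frac{j(j+1)}2-(ij+j)=\frac{(j-i)(j-i-1)}2\ge0.$$
Adding the two estimates therefore gives
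$$\sum_{x\in X}v(zx)^++\sum_{y\in Y}v(yz)^+\ \ge\ \#\{(c,y)\in(X\cup\{z\})\times Y: y\succ_v c\}.$$

Now average over the voters. By (2), the left side becomes half of the sum in the statement. The right side becomes at least $\frac\lambda2(\#X+1)\,\#Y$. ∎

The lemma yields more than one good committee. It lets us distribute all candidates into groups whose members are pairwise in conflict.

**Theorem 3.** *For every integer $s\ge1$, the candidates of a $\lambda$-contested election can be partitioned in polynomial time into at most $s$ groups so that*
$$\mathrm{swap}(a,b)\ge\frac{\lambda(s+2)}4$$
*for all distinct $a,b$ in the same group. In particular, $\Gamma_{\mathrm{swap}}(m,k,\lambda)\ge\frac34\lambda\tau$.*

*Proof.* Call two candidates *weak partners* if their score is below $\lambda(s+2)/4$. For $s=1$ there are none, by (1). For $s\ge2$, put $h=\lfloor s/2\rfloor$ and $h'=\lceil s/2\rceil$.

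Suppose that some candidate has $h$ weak partners before it and $h'$ after it in the Borda order. The scores of these $s$ pairs sum to less than $\lambda s(s+2)/4$. By Lemma 2, they sum to at least $\lambda(h+1)h'\ge\lambda s(s+2)/4$, a contradiction.

We finish with a standard coloring argument (see, e.g., Alon et al., 2007). Let $C_1$ contain the candidates with fewer than $h$ earlier weak partners. Scanning $C_1$ in the Borda order, we color it greedily with $h$ colors so that weak partners get different colors. Every other candidate has fewer than $h'$ later weak partners. Scanning these candidates in reverse order, we color them with $h'$ new colors. The color classes form the partition.

For $s=t-1$, we have $m>s(k-1)$, so some class has at least $k$ members. Its score is at least $\lambda(t+1)/4=\frac34\lambda\tau$. ∎

The same method handles MaxNash. We defer the details to Appendix A.1.

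**Proposition 2.** *We have $\Gamma_{\mathrm{nash}}(m,k,\lambda)\ge\lambda\tau^2/16$.*

### 4.2 Stratified Elections Are Not Always the Worst Case

We know that $\Gamma_{\mathrm{swap}}=\lambda\tau$ when $k=2$ and when $\lambda=1$. The factor $3/4$ in Theorem 3 may therefore look like a loss in the proof. In fact, it is attained.

**Proposition 3.** *If $k\ge3$ is odd, $m=5(k-1)/2$, and $\lambda\le1/2$, then $\Gamma_{\mathrm{swap}}(m,k,\lambda)=\frac34\lambda\tau$.*

*Proof.* Here $t=3$, so $\frac34\lambda\tau=\lambda$. First let $k=3$. Each of the votes
$$
\begin{aligned}
&y\succ c\succ b\succ a\succ x, &\qquad& y\succ x\succ a\succ b\succ c,\\
&a\succ x\succ y\succ b\succ c, && a\succ b\succ c\succ y\succ x
\end{aligned}
$$
is cast by a $\lambda/2$ fraction of the voters. The remaining voters report $a\succ y\succ b\succ c\succ x$. Every pair occurs in both orders among the four displayed votes, so the election is $\lambda$-contested.

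Consider the comparisons $a\succ b$, $b\succ c$, $y\succ c$, $y\succ x$, and $a\succ x$. Each is violated by exactly one of the five rankings. That ranking is a displayed one, and it places the two candidates next to each other. So these five pairs score $\lambda$. They form a cycle of length five, and hence any three candidates include one of them.

For larger $k$, take $(k-1)/2$ copies of the five candidates. Replace each vote by two votes that order every copy as the original vote does. One lists the copies consecutively from first to last, and the other from last to first. The election is still $\lambda$-contested, and any $k$ candidates include three from one copy. Theorem 3 gives the matching lower bound. ∎

This example has few candidates per committee seat, so its advantage over Example 1 could be an effect of rounding. The next theorem shows that some advantage persists when $k$ and $\lambda$ stay fixed and $m$ grows.

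**Theorem 4.** *There exist $k$, $\lambda$, and $\eta>0$ such that $\Gamma_{\mathrm{swap}}(m,k,\lambda)\le(1-\eta)\lambda\tau$ for all sufficiently large $m$.*

The proof, in Appendix A.2, has two steps. We first perturb a uniformly shuffled block so that all pairs move closer, apart from certain exceptional pairs. We then take many such blocks and create low-scoring pairs between them. These prevent a good committee from using exceptional pairs in more than a small fraction of the blocks.

## 5 The Number of Voters

We return to arbitrary elections and ask how much Theorem 2 improves when the number of voters is bounded. The proof uses the fact that distances on a line are of negative type (see Deza and Laurent, 1997), which we derive in the form we need.

**Theorem 5.** *Every election with $n$ voters satisfies*
$$\max_{a,b}d(a,b)\ge\frac{m^2-1}{3m}+\frac{m^2+1}{5mn}. \tag{5}$$
*Moreover, it has a size-$k$ committee in which all pairs satisfy $d(a,b)\ge\left(\frac13+\frac1{5n}\right)(t-1)$. In particular, some pair has $\beta\ge\frac13+\frac1{5n}$.*

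*Proof.* Let $\Delta=\max_{a,b}d(a,b)$. For all $a$ and $b$, including $a=b$, put $M(a,b)=\Delta-d(a,b)\ge0$, and let $R(a)=\sum_bM(a,b)$. For a vote $v$, define
$$f_v(a)=v(a)-\frac{m+1}2,\qquad Q_v=\sum_{a,b}f_v(a)f_v(b)M(a,b).$$
We bound $\mathbb E\,Q_v$ from below and from above.

For any vote $u$, the distance $|u(ab)|$ counts the indices $i$ for which exactly one of $a,b$ is among the top $i$ candidates of $u$. Since $f_v$ sums to zero,
$$-\sum_{a,b}f_v(a)f_v(b)\,|u(ab)|=2\sum_{i=1}^{m-1}\Big(\sum_{a:\,u(a)\le i}f_v(a)\Big)^2\ge0.$$
The average of this expression over all voters $u$ is $Q_v$. For $u=v$, the inner sum equals $-i(m-i)/2$. Keeping only this voter, we get
$$Q_v\ge\frac1{2n}\sum_{i=1}^{m-1}i^2(m-i)^2=\frac{m(m^4-1)}{60n}.$$

On the other hand, $M$ is symmetric and nonnegative, so $Q_v\le\sum_af_v(a)^2R(a)$. Put $\psi(a)=\mathbb E\,f_v(a)^2$. The mean of $\psi$ over the candidates is $(m^2-1)/12$. Since $\sum_b|v(ab)|=f_v(a)^2+(m^2-1)/4$, the sum $R(a)+\psi(a)$ does not depend on $a$. Thus $R$ and $\psi$ have nonpositive covariance, and
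$$\mathbb E\,Q_v\le\sum_a\psi(a)R(a)\le\frac{m^2-1}{12}\sum_aR(a)=\frac{m^2-1}{12}\left(m^2\Delta-\frac{m(m^2-1)}3\right).$$
Comparing the two estimates proves (5).

Let $\kappa=\frac13+\frac1{5n}$. The right side of (5) is at least $\kappa(m-1)$. Hence, after restricting the election, any $qs+1$ candidates include two at distance at least $\kappa qs$. So Lemma 1 applies with $s=t-1$, $r=\kappa s$, and $j=q$. ∎

By (5), the bound $(m+1)/3$ of Delemazure et al. can be tight only if $n>3(m-1)/5$. Spatially balanced Latin squares make it tight with $n=m$ whenever $2m+1$ is prime (Le Bras et al., 2012). In Appendix A.3, we use these squares to show that the improvement in Theorem 5 has the right order.

**Proposition 4.** *For every $k$ and every sufficiently large $n$, there are $n$-voter elections with arbitrarily many candidates in which every size-$k$ committee has a pair with $d(a,b)\le\left(\frac13+\frac4n\right)t$. If $2n+1$ is prime, the constant $4$ can be replaced by $\frac13+\sqrt{6\ln n/n}$.*

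## 6 Conclusions and Future Work

We have found the exact discrepancy that a committee of any size can be guaranteed. We have also shown that if all pairs divide the electorate, then some committee has a high conflict score. For MaxSwap, our bounds are within a factor of $4/3$, and both are attained.

Several constants remain open. We do not know the MaxSwap guarantee for general $k\ge3$ and $\lambda<1$, even as $m\to\infty$. Theorem 4 rules out the natural formula, but the $\eta$ it gives is very small. For the other rules and $\lambda<1$, we determine only the order of the guarantee. Finally, when $2n+1$ is prime, the optimal coefficient of $1/n$ for discrepancy lies between $1/5$ and $1/3+o(1)$, and it would be interesting to find it.

## References

N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55(1):1–13, 2007.

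N. Boehmer, R. Bredereck, P. Faliszewski, R. Niedermeier, and S. Szufa. Putting a compass on the map of elections. In *Proceedings of IJCAI-2021*, pages 59–65, 2021.

R. Colley, U. Grandi, C. Hidalgo, M. Macedo, and C. Navarrete. Measuring and controlling divisiveness in rank aggregation. In *Proceedings of IJCAI-2023*, pages 2616–2623, 2023.

T. Delemazure, Ł. Janeczko, A. Kaczmarczyk, and S. Szufa. Selecting the most conflicting pair of candidates. In *Proceedings of IJCAI-2024*, pages 2766–2773, 2024. Full version: arXiv:2405.05870.

M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

M. Díaz, R. Le Bras, and C. Gomes. In search of balance: The challenge of generating balanced Latin rectangles. In *Proceedings of CPAIOR-2017*, 2017.

J. Durbin and A. Stuart. Inversions and rank correlation coefficients. *Journal of the Royal Statistical Society, Series B*, 13(2):303–309, 1951.

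P. Faliszewski, A. Kaczmarczyk, K. Sornat, S. Szufa, and T. Wąs. Diversity, agreement, and polarization in elections. In *Proceedings of IJCAI-2023*, pages 2684–2692, 2023.

I. Kumpulainen, F. Adriaens, and N. Tatti. Max-min diversification with asymmetric distances. In *Proceedings of KDD-2024*, 2024.

R. Le Bras, A. Perrault, and C. Gomes. Polynomial time construction for spatially balanced Latin squares. Technical report, Cornell University, 2012.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

M. Ouaguenouni, F. Garrido-Lucero, U. Grandi, C. Hidalgo, and M. Tydrichova. Efficient elicitation of collective disagreements. arXiv:2605.19521, 2026.

S. Ravi, D. Rosenkrantz, and G. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research*, 42(2):299–310, 1994.

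I. Vinogradov. Representation of an odd number as a sum of three primes. *Doklady Akademii Nauk SSSR*, 15:291–294, 1937.

## Appendix A: Missing Proofs

### A.1 Proof of Proposition 2

Put $x=\tau/4=(t+1)/12$. By (1), it suffices to find a size-$k$ committee whose pairs satisfy both $\mathrm{swap}\ge\lambda x$ and $d\ge x$. If $x\le1$, every committee does. So assume $x>1$, and call two candidates *weak partners* if they violate either inequality.

Fix a candidate $z$, and let $g$ be the number of other candidates $c$ with $d(z,c)<x$. In each vote, their distances from $z$ sum to at least $\sum_{i=1}^g\lceil i/2\rceil\ge g(g+2)/4$. Hence $g<4x-2$, and this also holds if $g=0$.

Let $h=\lceil2x-1\rceil$, so that $h<2x\le h+1$. Take any $h$ candidates before $z$ and any $h$ after $z$ in the Borda order. By Lemma 2, their swap scores with $z$ sum to at least $\lambda h(h+1)\ge2h\lambda x$. So, on one of the two sides, at most $h-1$ candidates have swap score below $\lambda x$ with $z$. On that side, $z$ has at most $h-1+g<6x-3$ weak partners.

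The two greedy colorings from Theorem 3 now use fewer than $2(6x-2)=t-3$ colors in total. Since $m>(k-1)(t-1)$, some color class has at least $k$ members. ∎

### A.2 Proof of Theorem 4

A *block* consists of $L=19\ell$ candidates, divided into groups $G_1,\dots,G_5$ of sizes $\ell,4\ell,9\ell,4\ell,\ell$. A pair of candidates is *exceptional* if its members lie in $G_1$ and $G_4$, in $G_1$ and $G_5$, or in $G_2$ and $G_5$.

**Lemma 3.** *There is a constant $\rho\in(6/19,1/3)$ such that, for all sufficiently large $\ell$, some $1$-contested profile $P$ over a block satisfies $d(a,b)\le\rho L$ for every non-exceptional pair.*

*Proof.* Define vectors $f_i=(f_{i1},f_{i2})$ and numbers $g_i$ as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f_i$ | $(19,-8)$ | $(1,2)$ | $(0,0)$ | $(-1,2)$ | $(-19,-8)$ |
| $g_i$ | $1$ | $1$ | $-10/9$ | $1$ | $1$ |

Both rows sum to zero when weighted by the group sizes. Moreover, for all $i\le j$ other than $(1,4)$, $(1,5)$, and $(2,5)$,
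$$g_i+g_j-\langle f_i,f_j\rangle\le-\tfrac19. \tag{6}$$
Indeed, this is immediate if $3\in\{i,j\}$, and otherwise $\langle f_i,f_j\rangle\ge3$.

For $x\in[0,1]$, let $F_i(x)=x+H_i(x)$, where
$$H_i(x)=\varepsilon\,(f_{i1}\sin\pi x+f_{i2}\sin3\pi x)+\pi\varepsilon^2g_i\sin2\pi x.$$
For small $\varepsilon>0$, each $F_i$ is a continuous, increasing distribution function on $[0,1]$. Also, $\sum_i\#G_i\cdot F_i(x)=Lx$.

Each candidate $a\in G_i$ independently draws a number $Z_a$ from $F_i$, and we rank the candidates by these numbers. In this proof, $\mathbb E$ refers to that random vote. For distinct $a\in G_i$ and $b\in G_j$,
$$
\begin{aligned}
\mathbb E|Z_a-Z_b|&=\int_0^1\big(F_i(1-F_j)+F_j(1-F_i)\big)\,dx\\
&=\frac13+\int_0^1(1-2x)(H_i+H_j)\,dx-2\int_0^1H_iH_j\,dx\\
&=\frac13+\varepsilon^2\big(g_i+g_j-\langle f_i,f_j\rangle\big)-\pi^2\varepsilon^4g_ig_j.
\end{aligned}
$$
Here we used that the three sines are orthogonal, with squared norm $1/2$. We also used that $1-2x$ has inner products $0$, $1/\pi$, and $0$ with $\sin\pi x$, $\sin2\pi x$, and $\sin3\pi x$. By (6), we can fix $\varepsilon$, independently of $\ell$, so that $\mathbb E|Z_a-Z_b|\le\rho_0$ for all non-exceptional pairs and some $\rho_0<1/3$.

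Given $Z_a$ and $Z_b$, the expected number of candidates ranked between $a$ and $b$ is at most
$$\sum_h\#G_h\cdot|F_h(Z_a)-F_h(Z_b)|=L\,|Z_a-Z_b|.$$
Choose $\rho$ strictly between $\max(\rho_0,6/19)$ and $1/3$. For large $\ell$, every non-exceptional pair has expected rank distance at most $1+\rho_0L<\rho L$.

These strict inequalities survive a small perturbation that makes the probabilities of all rankings rational. This gives a profile. Adding the reversal of each vote preserves $d$ and makes the profile $1$-contested. ∎

Fix an integer $q$ with $3\rho(q+2)/q<1$, and put $k=(q+1)^2$. Take $q^2$ blocks, indexed by $(i,j)\in\{1,\dots,q\}^2$, and fix an order of the candidates within each group.

**The digraph.** We define a digraph $D$ on the $5q^2$ groups. Within each block, there is an arc $G_h\to G_{h'}$ for all $h<h'$ except $(1,4)$, $(1,5)$, and $(2,5)$. Between blocks, we add *links*. A link $(X,Y)$ consists of all arcs from the groups in $X$ to the groups in $Y$. There are two kinds:

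- For all $i<i'$ and all $j$, we link $X=\{G_1\}$ in block $(i,j)$ to $Y=\{G_4,G_5\}$ in block $(i',j)$.
- For all $j<j'$ and all $i$, we link $X=\{G_1,G_2\}$ in block $(i,j)$ to $Y=\{G_5\}$ in block $(i,j')$.

Links follow the lexicographic order of the blocks, so $D$ is acyclic. Any two blocks share at most one link.

Every link arc ends in a group $G_4$ or $G_5$, and the only arc starting at either of these groups is $G_4\to G_5$. Moreover, $X$ is an initial segment of its block and $Y$ is a final segment of its block. Therefore:

> $(*)$ A directed path between different blocks uses exactly one link arc. If this arc belongs to the link $(X,Y)$, then the path lies in $X\cup Y$.

A path with both ends in one block stays in that block and visits its groups in increasing order. Together with $(*)$, this shows that, for any link $(X,Y)$, no path leaves $X\cup Y$ and returns to it. So contracting $X\cup Y$ to one vertex keeps $D$ acyclic.

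**The election.** We use three kinds of votes. They have rational weights, which can be realized by duplicating voters. In the last two kinds, each group is ranked consecutively in its fixed order.

1. For each vote of $P$, we add a vote that lists the blocks consecutively in lexicographic order and orders each block as that vote does. These votes have equal weights that sum to $2$.
2. For each link $(X,Y)$, we add one vote of weight $1$. It is a topological order of the contracted digraph, with the contracted vertex replaced by $Y$ followed by $X$. The groups within $Y$ and within $X$ appear in increasing order. This vote reverses the arcs of the link and no other arcs.
3. For each ordered pair $(G,G')$ of groups from different blocks with no path from $G'$ to $G$, we add one vote of weight $1$. It is a topological order of $D$ that places $G$ before $G'$.

The total weight $N$ depends only on $q$. Put $\lambda=2/N$.

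For any distinct $a$ and $b$, votes of total weight at least $1$ rank $a$ above $b$. If $a$ and $b$ share a block, the votes of the first kind do so. If they do not, and there is no path from the group of $b$ to that of $a$, a vote of the third kind does so. If there is such a path, a vote of the second kind does so, by $(*)$. Hence, the election is $\lambda$-contested.

**Low-scoring pairs.** Call two candidates *adjacent* if they share a group or their groups are joined by an arc. Name them $a$ and $b$ so that $a$ comes first in the group, or so that the arc leads from the group of $a$ to that of $b$.

If they share a block, only votes of the first kind rank $b$ above $a$. In $P$ we have $e(b,a)=d(a,b)/2\le\rho L/2$, so in our election $N\cdot e(b,a)\le\rho L$.

If they lie in different blocks, only the vote of their link ranks $b$ above $a$. This vote places the $6\ell$ candidates of $X\cup Y$ consecutively, so $N\cdot e(b,a)<6\ell<\rho L$.

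In both cases, $\mathrm{swap}(a,b)\le2e(b,a)\le\lambda\rho L$.

**Every committee has an adjacent pair.** Let $W$ be a set of candidates with no adjacent pair. Any two of its members in one block form an exceptional pair. No three candidates are pairwise exceptional, so $W$ has at most two members in each block. A block with two members is of one of two types:

- One member is in $G_1$ and the other is in $G_4\cup G_5$. By the first kind of link, there is at most one such block for each $j$.
- One member is in $G_2$ and the other is in $G_5$. By the second kind of link, there is at most one such block for each $i$.

Thus $\#W\le q^2+2q=k-1$, and every size-$k$ committee scores at most $\lambda\rho L$.

Finally, given a large $m$, take $\ell=\lceil m/(19q^2)\rceil$ and delete the surplus candidates. Then $L\le m/q^2+19$ and $\tau\ge m/(3q(q+2))$. Therefore,
$$\limsup_{m\to\infty}\frac{\Gamma_{\mathrm{swap}}(m,k,\lambda)}{\lambda\tau}\le\frac{3\rho(q+2)}q<1. \qquad\blacksquare$$

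### A.3 Proof of Proposition 4

It suffices to construct, for arbitrarily large $t$, an $n$-voter profile over $t$ candidates in which all pairs satisfy the bound. We then rank $k-1$ copies of this profile consecutively. Every size-$k$ committee has two members in one copy.

We use the following result of Le Bras et al. (2012). If $2N+1$ is prime, then there are $N$ rankings of $N$ symbols, forming the rows of a Latin square, in which any two symbols have average distance $(N+1)/3$.

Replace each symbol by a cluster of $\ell$ consecutively ranked candidates, and let $t=N\ell$. Whatever the order within the clusters, every pair then satisfies
$$d(a,b)\le\ell\left(\frac{N+1}3+1\right)=\left(\frac13+\frac4{3N}\right)t.$$

By the theorem of Vinogradov (1937), every sufficiently large odd integer is a sum of three odd primes. Applying this to $2n+3$, we write $n=N_1+N_2+N_3$ with each $2N_i+1$ prime. For $t$ divisible by $N_1N_2N_3$, take the three corresponding profiles over the same $t$ candidates. In their union, every pair satisfies
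$$d(a,b)\le\sum_{i=1}^3\frac{N_i}n\left(\frac13+\frac4{3N_i}\right)t=\left(\frac13+\frac4n\right)t.$$

Now let $2n+1$ be prime, and take $N=n$. Fix an order within each cluster. Let $o_a\in[-\ell/2,\ell/2]$ be the offset of $a$ from the center of its cluster in this order. For each vote $v$ and cluster $A$, an independent uniform sign $\sigma_{v,A}$ decides whether $v$ ranks $A$ in this order or in reverse.

Let $\chi_v(A,B)$ be $1$ if $v$ ranks cluster $A$ above cluster $B$, and $-1$ otherwise. For $a\in A$ and $b\in B\ne A$,
$$d(a,b)=\frac{\ell(n+1)}3+\frac1n\sum_v\chi_v(A,B)\,(\sigma_{v,B}\,o_b-\sigma_{v,A}\,o_a).$$
By Hoeffding's inequality, $\big|\sum_v\chi_v(A,B)\sigma_{v,A}\big|$ exceeds $\sqrt{6n\ln n}$ with probability at most $2n^{-3}$. There are $n(n-1)$ ordered pairs $(A,B)$, so some choice of signs avoids all of these events. For that choice,
$$d(a,b)\le\ell\left(\frac{n+1}3+\sqrt{\frac{6\ln n}n}\right).$$
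Pairs within a cluster have $d(a,b)<\ell$, so they satisfy this bound too. Substituting $\ell=t/n$ completes the proof. ∎
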